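\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\def\paradot#1{\vspace{1.3ex plus 0.7ex minus 0.5ex}\noindent{\bf\boldmath{#1.}}}
\def\E{{\bf E}}
\def\P{{\rm P}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\X{{\cal X}}
\def\eps{\varepsilon}
\def\crit{\text{\rm crit}}
\def\LR{\text{\rm LR}}
\def\mLR{\hat m_{\LR}}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Consistency of the Loss Rank for Classification:\\
A Correction and an Elementary Proof
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\cite{Tran:10} stated that, for Donsker classes of binary classifiers, the model of smallest loss rank
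is a strongly consistent estimate of the model that minimizes an ideal penalized criterion.
We show that this statement is false in general: with five finite models on a three-point space,
both minimizers can be unique and yet differ for all large sample sizes.
We then give a short elementary proof of a corrected theorem.
If there are finitely many models and one of them beats random guessing,
the loss rank choice attains the minimum of the ideal criterion up to an error that vanishes almost surely.
If, in addition, only one model has the smallest prediction loss, the two choices eventually coincide.
None of these three conditions can simply be dropped.
\end{abstract}

\begin{keywords}
Classification, loss rank principle, model selection, Rademacher complexity.
\end{keywords}

\section{Introduction}\label{secIntro}

\paradot{The loss rank principle}
The loss rank principle \citep{Hutter:07,Hutter:10} scores a model by counting the fictitious data sets
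that it fits at least as well as the observed one, and prefers the model with the lowest score.
For binary classification, \cite{Tran:10} draw the fictitious labels by tossing a fair coin.
Their Theorem~1 asserts that, whenever the models are Donsker classes, the selected model $\mLR$
is a strongly consistent estimate of the minimizer $m_n$ of an ideal criterion,
which depends on the unknown distribution.
Their argument rests on the almost sure weak convergence of the weighted bootstrap empirical process.
We know of no other proof, and of no earlier correction.

\paradot{What can be proved}
We do not prove that assertion at full strength, because it is false (Theorem~\ref{thmFalse}).
Theorem~\ref{thmMain} replaces it.
Under the original assumption alone, the exponential decay rate of the loss rank
is an explicit nonincreasing function of the limit of the ideal criterion.
The original conclusion follows under three further conditions,
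and we give a counterexample to the omission of each.

\paradot{Related work}
The tools are classical.
We bound an exponential moment one coordinate at a time, as in the method of bounded differences \citep{McDiarmid:89}.
\cite{Alon:98} showed that this method gives sharp exponents in product spaces.
The closest result to our upper bound is due to \citet[Theorem~3.9]{Barvinok:01},
who use Harper's isoperimetric theorem to bound the size of a subset of the Boolean cube
in terms of the average distance to it.
Our upper bound also follows from theirs, but we prove it directly.
The lower bound is the usual estimate from the method of types \citep{Cover:06}.
Comparing two halves of a sample is a standard device in work on Rademacher penalties
\citep{Koltchinskii:01,Bartlett:02},
and \cite{Golland:05} relate Rademacher averages to permutation tests, which are close relatives of the loss rank.

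The proof of Theorem~\ref{thmMain} uses no bootstrap limit theorem, weak convergence in function spaces,
covering numbers or isoperimetry. Its ingredients are
\begin{itemize}\parskip=0ex\parsep=0ex\itemsep=0ex
\item one term of the binomial distribution;
\item Markov's inequality;
\item the uniform law of large numbers, which is part of the Donsker assumption.
\end{itemize}

\section{Consistency of the Loss Rank for Classification}\label{secClass}

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)\in\X\times\{0,1\}$ with law $\P$.
Write $D$ for the first $n$ pairs and $\P_n$ for their empirical measure.
A predictor is a measurable map $t:\X\to\{0,1\}$, and its contrast is $\gamma(t)(x,y)=I_{y\ne t(x)}$.
The models $\F_m$, $m\in\M$, are nonempty classes of predictors, taken to be countable as in \cite{Tran:10}.
The prediction loss and the empirical risk of model $m$ are
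\[
L(m)=\inf_{t\in\F_m}\P\gamma(t),\qquad L_n(m)=\min_{t\in\F_m}\P_n\gamma(t).
\]
The ideal criterion is
\[
\crit_n(m)=L_n(m)+\sup_{t\in\F_m}(\P-\P_n)\gamma(t),
\]
and $m_n$ denotes a minimizer. We put $L^*=\inf_m L(m)$ and $\M^*=\{m:L(m)=L^*\}$.

Section~\ref{secMain} states and proves the corrected theorem.
Section~\ref{secExample} discusses its use.

\subsection{The loss rank criterion}\label{secMain}

Let $r_1,r_2,\dots$ be independent fair signs, independent of the data.
Write $\P_R$ and $\E_R$ for probability and expectation over the signs, with the data held fixed.
Set $Y_i'=1-Y_i$ if $r_i=1$ and $Y_i'=Y_i$ otherwise, so that $Y'=(Y_1',\dots,Y_n')$ is uniform on $\{0,1\}^n$ given $D$.
With
\[
d_m(y)=\min_{t\in\F_m}\sum_{i=1}^n I_{y_i\ne t(X_i)},\qquad y\in\{0,1\}^n,
\]
the loss rank is
\[
\LR_n(m)=\P_R\big(d_m(Y')\le nL_n(m)\big),
\]
and $\mLR$ denotes a minimizer. We also need the Rademacher complexity
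\begin{equation}\label{eqRad}
R_n(m):=\E_R\sup_{t\in\F_m}\frac1n\sum_{i=1}^n r_iI_{Y_i\ne t(X_i)}
=\frac12-\frac1n\E_R\,d_m(Y').
\end{equation}
It is nonnegative, since each sum has mean zero.
The equality comes from the identity $I_{Y_i'\ne t(X_i)}=I_{r_i=1}-r_iI_{Y_i\ne t(X_i)}$,
which was noted by \cite{Tran:10} and is checked by trying both signs.

\paradot{Optimality property}
The assumption of \cite{Tran:10} is
\begin{itemize}
\item[(C)] For every $m\in\M$, the class $\{\gamma(t):t\in\F_m\}$ is $\P$-Donsker.
\end{itemize}
We use it only through the fact that Donsker classes are Glivenko--Cantelli \citep[Section~2.1]{vdV:96}:
\begin{equation}\label{eqGC}
\eps_n(m):=\sup_{t\in\F_m}|(\P-\P_n)\gamma(t)|\to0\quad\text{a.s.}
\end{equation}
Define, with $0\log0=0$,
\[
J(q)=\begin{cases}\log2+q\log q+(1-q)\log(1-q),&0\le q\le\frac12,\\ 0,&q>\frac12.\end{cases}
\]
This function is continuous, and strictly decreasing on $[0,\frac12]$.

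\begin{theorem}\label{thmMain}
Assume {\rm(C)}, or only \eqref{eqGC} for every $m$.
\begin{itemize}
\item[\rm(a)] For each $m\in\M$, almost surely
\[
\crit_n(m)\to L(m)\qquad\text{and}\qquad-\tfrac1n\log\LR_n(m)\to J(L(m)).
\]
\item[\rm(b)] Let $\M$ be finite and $L^*<\frac12$.
Almost surely, all minimizers of both criteria lie in $\M^*$ for large $n$, and
$\crit_n(\mLR)-\crit_n(m_n)\to0$.
\item[\rm(c)] If, in addition, $\M^*$ has one element, then almost surely $\mLR=m_n$ for all large $n$.
\end{itemize}
\end{theorem}

The reason is that, on the scale given by $J$, the loss rank lies between the empirical risk
and the Rademacher-penalized empirical risk. Precisely, for every model and every sample,
\begin{equation}\label{eqSandwich}
\frac1{n+1}\,e^{-nJ(L_n(m))}\ \le\ \LR_n(m)\ \le\ e^{-nJ(L_n(m)+R_n(m))}.
\end{equation}

\begin{proof}[Proof of the theorem]
We fix $m$, drop it from the notation, and first prove \eqref{eqSandwich}. Put $q=L_n$ and $k=nq$.

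\emph{Lower bound.}
The number of errors that one fixed $t\in\F$ makes on $Y'$ is $\text{Binomial}(n,\frac12)$ and is at least $d(Y')$.
If $q>\frac12$, this gives $\LR_n\ge\frac12\ge\frac1{n+1}$. Otherwise it gives
\[
\LR_n\ge2^{-n}\binom nk=e^{-nJ(q)}\binom nkq^k(1-q)^{n-k}\ge\frac{e^{-nJ(q)}}{n+1},
\]
because $k$ is the most likely of the $n+1$ values of a $\text{Binomial}(n,k/n)$ variable.

\emph{Upper bound.}
Changing one label changes $d$ by at most $1$.
Let $g$ be the average of $d$ over the last label.
Then $d=g\pm u$ according to that label, where $g$ and $u$ depend only on the other labels and $|u|\le\frac12$.
So for $\lambda\ge0$,
\[
\E_Re^{-\lambda d}=\E_R\big[e^{-\lambda g}\cosh(\lambda u)\big]\le\cosh(\lambda/2)\,\E_Re^{-\lambda g}.
\]
Changing one label also changes $g$ by at most $1$, so we may repeat this step until only the constant $\E_Rd$ remains.
Put $c=L_n+R_n$. By Markov's inequality and \eqref{eqRad},
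\[
\LR_n\le\E_Re^{\lambda(k-d)}\le e^{\lambda(k-\E_Rd)}\cosh^n(\lambda/2)
=\Big(e^{\lambda c}\,\frac{1+e^{-\lambda}}2\Big)^n.
\]
Take $e^{-\lambda}=c/(1-c)$ if $0<c<\frac12$, take $\lambda=0$ if $c\ge\frac12$, and let $\lambda\to\infty$ if $c=0$.
In each case the right side becomes $e^{-nJ(c)}$.

\emph{The two bounds meet.}
Fix a sign sequence with $\frac1n\sum_{i\le n}r_i\to0$; almost every sequence qualifies.
The observations with $r_i=1$ form an i.i.d.\ sequence with law $\P$, and so do those with $r_i=-1$.
Let $n_\pm$ and $\P_n^\pm$ be the sizes and the empirical measures of these two parts of $D$. Then
\[
\frac1n\sum_{i=1}^nr_iI_{Y_i\ne t(X_i)}=\frac{n_+}n\,\P_n^+\gamma(t)-\frac{n_-}n\,\P_n^-\gamma(t).
\]
By \eqref{eqGC}, almost surely both terms on the right tend to $\frac12\P\gamma(t)$ uniformly in $t$,
so the left side tends to $0$ uniformly in $t$.
By Fubini's theorem, for almost every data sequence this happens for almost every sign sequence.
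Bounded convergence gives $R_n\to0$ a.s.
Since $|L_n-L|\le\eps_n$ and $|\crit_n-L|\le2\eps_n$, part (a) follows from \eqref{eqSandwich} and the continuity of $J$.

\emph{The minimizers.}
If $L^*<\frac12$, then every $m\notin\M^*$ has both $L(m)>L^*$ and $J(L(m))<J(L^*)$.
By (a), such an $m$ eventually loses to any member of $\M^*$ under both criteria.
As $\M$ is finite, all minimizers eventually lie in $\M^*$, on which $\crit_n\to L^*$.
This proves (b), and (c) is a special case.
\end{proof}

Under (C) we have $\eps_n(m)=O_\P(n^{-1/2})$.
The difference in (b) is eventually at most $4\max_m\eps_n(m)$, so it has this order too.
Also, the condition $L^*<\frac12$ can be omitted from (b) when every model contains both constant predictors.
In that case $L(m)\le\frac12$ for all $m$, so $L^*=\frac12$ forces $\M^*=\M$.

\subsection{Implementation and an example}\label{secExample}

\paradot{Implementation}
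Theorem~\ref{thmMain} concerns the exact loss rank.
A Monte Carlo estimate from $B$ random relabelings is nonzero with conditional probability at most $B\cdot\LR_n(m)$.
By (a), this is exponentially small in $n$ when $B$ is fixed and $L(m)<\frac12$.
Plain Monte Carlo therefore needs exponentially many relabelings to compare two models that both beat random guessing.

\paradot{The intervals example}
The simulations of \cite{Tran:10} take $X$ uniform on $\{1,\dots,2^N\}$,
and $\F_m$ consists of the predictors that are constant on each of $2^m$ consecutive blocks of equal length.
The labels are those of some $s\in\F_{m_0}$, flipped with probability $\frac12-h<\frac12$.
All models with $m\ge m_0$ lie in $\M^*$, so (c) does not apply when $m_0<N$.
The following consequence of (b) does.

\begin{corollary}\label{corNested}
Let $\F_1\subset\dots\subset\F_N$ be finite, and let $\P\gamma(t)$ have a unique minimizer $s$ in $\F_N$, with $\P\gamma(s)<\frac12$.
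Almost surely, for all large $n$, the first model containing $s$ minimizes both criteria.
Hence $\mLR=m_n$ eventually, if ties are resolved in favor of the smaller index.
\end{corollary}

\begin{proof}
Here $\M^*=\{m:s\in\F_m\}$, and by Theorem~\ref{thmMain}(b) only these models need to be compared.
By the strong law of large numbers, eventually $L_n(m)=\P_n\gamma(s)$ for all of them.
At a fixed empirical risk, enlarging the class cannot decrease either criterion.
\end{proof}

\section{Counterexamples}\label{secCounter}

We now show that the conclusion of Theorem~\ref{thmMain}(c) fails if any one of the conditions
$|\M^*|=1$, $L^*<\frac12$ and $|\M|<\infty$ is removed while the other two are kept.
Every class in this section is finite, so (C) holds throughout.

\subsection{Models with equal prediction loss}

\cite{Tran:10} assume that $m_n$ is unique, and in their proof also that $\mLR$ is unique.
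The first example respects both assumptions.

\begin{theorem}\label{thmFalse}
There are a distribution and five finite models, each containing a predictor of zero loss, with the following properties.
Almost surely, $m_n$ is unique for every $n$, and for all large $n$ the minimizer $\mLR$ is unique and differs from $m_n$.
In particular, Theorem~1 of \cite{Tran:10} is false, even with consistency in probability in place of strong consistency.
\end{theorem}

\begin{proof}
Let $\X=\{1,2,3\}$, $Y=0$ and $\P(X=1)=\P(X=2)=p$, where $p\in(0,\frac12)$ is irrational.
Then $\gamma(t)(X,Y)=t(X)$. With $a=I_{\{1\}}$ and $b=I_{\{2\}}$, let
\[
\F_0=\{0,\,a,\,1-a\},
\]
and let $\F_1,\dots,\F_4$ be the four classes
\[
\{0,\,1,\,u,\,v\},\qquad u\in\{a,1-a\},\quad v\in\{b,1-b\}.
\]
Every model contains the predictor $0$, so $L_n(m)=0$ for all $m$.

Put $\Delta=\P-\P_n$. It vanishes on constants, so $\Delta(1-t)=-\Delta t$.
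Since $p$ is irrational, $\Delta a\ne0$ and $\Delta b\ne0$. Thus $\crit_n(0)=|\Delta a|>0$.
For the other four models the criterion is $\max\{0,\Delta u,\Delta v\}$, which is zero for exactly one pair $(u,v)$.
Hence $m_n$ is unique and $m_n\ne0$.

Since $L_n(m)=0$, the number $2^n\LR_n(m)$ counts the label vectors that $\F_m$ fits without error.
Almost surely all three points of $\X$ are eventually observed.
From then on this count is $3$ for $m=0$ and $4$ for the other models, so $\mLR=0$.
\end{proof}

\paradot{Where the earlier argument fails}
The proof in \cite{Tran:10} passes from an approximation of $\LR_n(m)$ by $\P(\crit_n(m)\ge\frac12)$,
with an error tending to zero, to equality of the two for large $n$.
When $L(m)<\frac12$ both quantities tend to zero themselves, so the approximation does not order such models.
The proof then uses an inequality between values of $\crit_n$ on the observed sample
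to compare probabilities taken over all samples, which is not valid either.

\paradot{Two nested models}
The failure also occurs for the intervals models of Section~\ref{secExample} with $N=2$, under a different law for $Y$.
Let $X$ be uniform on $\{1,2,3,4\}$.
Let $Y=0$ when $X\le2$, and let $Y$ be an independent fair coin otherwise. Then $L(1)=L(2)=\frac14$.
Put $U_j=(\P-\P_n)(X=j)$ and $S_j=\sum_{i\le n:X_i=j}(2Y_i-1)$.

The ideal criterion is a sum over the blocks $A$ of the model.
A noisy block contributes $\frac12\P(X\in A)$, and a noiseless block contributes the positive part of $(\P-\P_n)(X\in A)$. So
\[
\crit_n(1)=\tfrac14+(U_1+U_2)^+,\qquad\crit_n(2)=\tfrac14+U_1^++U_2^+.
\]
The error counts $k_m=nL_n(m)$ satisfy $k_1-k_2=\frac12(|S_3|+|S_4|-|S_3+S_4|)$. Consider the event
\[
U_1>0>U_2,\qquad S_3\ge4,\qquad S_4\le-4,\qquad k_1\le n/3.
\]
Its probability has a positive limit, because $k_1/n\to\frac14$
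and $n^{-1/2}(nU_1,nU_2,S_3,S_4)$ has a nondegenerate normal limit.
On this event $\crit_n(1)<\crit_n(2)$ and $k_1\ge k_2+4$.
Let $V(k)=\sum_{j\le k}\binom nj$.
For $1\le k\le n/3$ we have $\binom nk>2\binom n{k-1}$, and hence $V(k)>2V(k-1)$.
A union bound over the $16$ predictors of $\F_2$ now gives
\[
2^n\LR_n(2)\le16\,V(k_2)<V(k_1)\le2^n\LR_n(1).
\]
The two criteria thus have strictly opposite preferences on this event, and no rule for breaking ties can reconcile them.

\subsection{The other two conditions}

In the next two examples $\M^*$ has one element, and even the conclusion of Theorem~\ref{thmMain}(b) fails.

\paradot{No model beats random guessing}
Let $\X=\{0,1\}$, let $Y$ be a fair coin, and let $\P(X\ne Y)=\frac34$.
Let $\F_1$ consist of the two constants and $\F_2$ of the identity.
Then $\crit_n(1)=\frac12=L^*$ and $\crit_n(2)=\frac34$ for every sample, so $m_n=1$.
By the recurrence of simple random walk, almost surely $\sum_{i\le n}Y_i=n/2$ for infinitely many $n$.
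For these $n$ we have $L_n(1)=\frac12$ and so $\LR_n(1)=1$.
But $\LR_n(2)<1$ as soon as some $X_i$ equals $Y_i$. Hence $\mLR=2$ infinitely often.

\paradot{Infinitely many models}
Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with $\P(Y=1)=\frac14$.
Let $A_1,A_2,\dots$ list the subsets of $[0,1]$ of measure at least $\frac12$ that are finite unions of intervals with rational endpoints.
Take $\F_0=\{0\}$ and $\F_m=\{I_{A_m}\}$ for $m\ge1$.
For a class with one element, $\crit_n(m)=L(m)$.
This equals $\frac14$ for $m=0$ and is at least $\frac12$ otherwise, so $m_n=0$.
Almost surely the $X_i$ are distinct.
Removing from $[0,1]$ small intervals around the points labeled $0$ then gives a set $A_m$ whose indicator fits $D$ exactly,
and for this model $\LR_n(m)=2^{-n}$.
But $\LR_n(0)>2^{-n}$ once a label $1$ has appeared. Hence $\mLR\ne0$ for all large $n$.

\section{Conclusion}\label{secConclusion}

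The Donsker assumption alone does not make the loss rank choice a consistent estimate of the ideal model.
It does determine the exponential rate of the loss rank, through the elementary bounds \eqref{eqSandwich}.
Among finitely many models, one of which beats random guessing,
both criteria therefore discard every model whose prediction loss is not minimal.
If one model remains, they agree.
If several remain, the two criteria measure complexity in different ways and may disagree at every large sample size.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1998)Alon, Boppana, and Spencer]{Alon:98}
N.~Alon, R.~Boppana, and J.~Spencer.
\newblock An asymptotic isoperimetric inequality.
\newblock {\em Geom. Funct. Anal.}, 8:411--436, 1998.

\bibitem[Bartlett et~al.(2002)Bartlett, Boucheron, and Lugosi]{Bartlett:02}
P.~Bartlett, S.~Boucheron, and G.~Lugosi.
\newblock Model selection and error estimation.
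\newblock {\em Machine Learning}, 48:85--113, 2002.

\bibitem[Barvinok and Samorodnitsky(2001)]{Barvinok:01}
A.~Barvinok and A.~Samorodnitsky.
\newblock The distance approach to approximate combinatorial counting.
\newblock {\em Geom. Funct. Anal.}, 11:871--899, 2001.
\newblock Theorem numbering as in arXiv:math/0005263.

\bibitem[Cover and Thomas(2006)]{Cover:06}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 2nd edition, 2006.

\bibitem[Golland et~al.(2005)Golland, Liang, Mukherjee, and Panchenko]{Golland:05}
P.~Golland, F.~Liang, S.~Mukherjee, and D.~Panchenko.
\newblock Permutation tests for classification.
\newblock In {\em Proc. COLT 2005}, volume 3559 of {\em LNAI}. Springer, 2005.

\bibitem[Hutter(2007)]{Hutter:07}
M.~Hutter.
\newblock The loss rank principle for model selection.
\newblock In {\em Proc. COLT 2007}, volume 4539 of {\em LNAI}, pages 589--603. Springer, 2007.

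\bibitem[Hutter and Tran(2010)]{Hutter:10}
M.~Hutter and M.-N. Tran.
\newblock Model selection with the loss rank principle.
\newblock {\em Computational Statistics and Data Analysis}, 54(5):1288--1306, 2010.

\bibitem[Koltchinskii(2001)]{Koltchinskii:01}
V.~Koltchinskii.
\newblock Rademacher penalties and structural risk minimization.
\newblock {\em IEEE Trans. Inform. Theory}, 47:1902--1914, 2001.

\bibitem[McDiarmid(1989)]{McDiarmid:89}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Tran and Hutter(2010)]{Tran:10}
M.-N. Tran and M.~Hutter.
\newblock Model selection by loss rank for classification and unsupervised learning.
\newblock arXiv:1011.1379, 2010.

\bibitem[van~der Vaart and Wellner(1996)]{vdV:96}
A.~W. van~der Vaart and J.~A. Wellner.
\newblock {\em Weak Convergence and Empirical Processes}.
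\newblock Springer, 1996.

\end{thebibliography}

\end{document}
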